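\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\wh}{\widehat}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bH}{{\mathbf H}}
\newcommand{\bI}{{\mathbf I}}
\newcommand{\bR}{{\mathbf R}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\bT}{{\mathbf T}}
\newcommand{\bW}{{\mathbf W}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bSigma}{{\boldsymbol\Sigma}}
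\newcommand{\bGamma}{{\boldsymbol\Gamma}}
\newcommand{\bgamma}{{\boldsymbol\gamma}}
\newcommand{\bmu}{{\boldsymbol\mu}}

\title{An Elementary Proof of the Convergence Rates of\\
Principal Component Analysis for Vector Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates stated by Chang, Guo and Yao for their principal component analysis of vector time series. The proof covers fixed, polynomially growing and exponentially growing dimension, under the original sparsity, tail and mixing conditions. It quotes no concentration inequality, coupling lemma or perturbation theorem for invariant subspaces. Its main step is one inequality for $\alpha$-mixing sums, obtained by cutting the sum into equal blocks and decoupling them through characteristic functions. Two choices of the block length then give the Fuk--Nagaev bound and the Bernstein bound needed in the two high-dimensional regimes. The constant in the threshold level must be large enough, and an example shows that the rates are false otherwise.
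\end{abstract}

\section{Introduction}

A vector time series is much easier to model once it has been split into small subseries that are uncorrelated at every lag. Chang, Guo and Yao (2018), hereafter CGY, showed that such a splitting can be read off from the eigenvectors of one matrix built from the autocovariances. Their method, called TS-PCA, has since been carried over to other kinds of data; see, for example, Chang et al.\ (2024). Its theoretical basis is a convergence rate for the estimated subspaces, stated for three regimes of the dimension $p$ in Theorems 1--3 of CGY. We follow the statements and numbering of the preprint arXiv:1410.2323.

The tools available for proving such rates are of two kinds. The first kind concerns matrices: the analysis of thresholding by Bickel and Levina (2008), and eigenvector perturbation bounds, for which the shortest argument we know is that of Yu, Wang and Samworth (2015). The second kind consists of tail bounds for dependent sums, and most of the difficulty lies there. For polynomial tails, CGY appeal to the Fuk--Nagaev inequalities of Rio (2000) and Liu, Xiao and Wu (2013). Rio's inequality rests on a coupling theorem for $\alpha$-mixing variables. For exponential tails, the range of $p$ in CGY is the one delivered by the Bernstein inequality of Merlev\`ede, Peligrad and Rio (2011), whose proof combines coupling with a Cantor-type construction, dyadic induction and adaptive truncation. Assembling these results is the simplest earlier route known to us. The proofs of CGY are in a supplement with at least eight lemmas. We have not seen that supplement, and our account of it rests on their main text.

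In this paper both tail bounds are derived from one elementary inequality, Proposition~\ref{pn:block}. It relies on two observations. First, a tail probability can be bounded through a trapezoidal test function, which is a linear combination of two characteristic functions. The covariance inequality for bounded variables therefore suffices to pass to independent blocks. Second, one block length is enough, because a fourth moment bound keeps the exponentially weighted variance of a block proportional to its length. The matrix part of the proof adapts the known arguments and is also given in full. Beyond elementary probability and linear algebra we use only Weyl's inequality and the covariance inequality for $\alpha$-mixing variables.

Section~\ref{sec:method} describes the estimator and the inequalities on which the proof is built. Section~\ref{sec:theory} states the three theorems. Section~\ref{sec:example} shows that the threshold constant cannot be arbitrary, and Section~\ref{sec:final} concludes. The proofs are in the Appendix. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|X\|_{L^s}=(\E|X|^s)^{1/s}$, and $\II(\cdot)$ for an indicator, and we set $0^0=0$. The positive constants $C$ and $c$ may change from line to line. They depend only on the constants in the hypotheses, and never on $n$, $p$ or $x$.

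\section{Methodology}\label{sec:method}

\subsection{Setting and method}

The model of CGY for a weakly stationary $p$-variate series $\by_t$ is
\[
\by_t=\bA\bx_t,\qquad \mathrm{Var}(\by_t)=\mathrm{Var}(\bx_t)=\bI_p .
\]
Here $\bx_t$ is made of $q\ge2$ subseries, of dimensions $p_1,\ldots,p_q$, which are mutually uncorrelated at all lags. The matrix $\bA=(\bA_1,\ldots,\bA_q)$ is then orthogonal, and the targets are the column spaces $\calM(\bA_j)$ of its $p\times p_j$ blocks.

Let $\bSigma_y(k)=\mathrm{Cov}(\by_{t+k},\by_t)=(\sigma_{i,j}^{(k)})$. For a fixed integer $k_0\ge1$ put
\[
\bW_y=\bI_p+\sum_{k=1}^{k_0}\bSigma_y(k)\bSigma_y(k)^\T,
\]
and define $\bSigma_x(k)$ and $\bW_x$ in the same way. Then $\bW_x=\mathrm{diag}(\bW_{x,1},\ldots,\bW_{x,q})$, while $\bSigma_y(k)=\bA\bSigma_x(k)\bA^\T$ and $\bW_y=\bA\bW_x\bA^\T$. Let $\rho_j$ be the smallest distance between an eigenvalue of $\bW_{x,j}$ and an eigenvalue of another block, and let $\kappa=\max_{1\le k\le k_0}\|\bSigma_x(k)\|_2$.

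Given estimators $\bT_k$ of $\bSigma_y(k)$, TS-PCA computes an orthogonal matrix $\wh\bGamma_y$ of eigenvectors of
\begin{equation}\label{eq:S}
\wh\bS=\bI_p+\sum_{k=1}^{k_0}\bT_k\bT_k^\T ,
\end{equation}
and permutes its columns into $\wh\bA=(\wh\bA_1,\ldots,\wh\bA_q)$. The error in the $j$-th subspace is
\[
D_j=D(\calM(\wh\bA_j),\calM(\bA_j))
=\big\{1-p_j^{-1}\mathrm{tr}(\wh\bA_j\wh\bA_j^\T\bA_j\bA_j^\T)\big\}^{1/2}.
\]
As in CGY, the theorems assert that a suitable permutation exists. The following deterministic bound supplies it.

\begin{proposition}\label{pn:eigen}
Let $\Delta=\max_{1\le k\le k_0}\|\bT_k-\bSigma_y(k)\|_2$. The columns of $\wh\bGamma_y$ can be permuted so that
\[
\max_{1\le j\le q}\rho_jD_j\le 2\|\wh\bS-\bW_y\|_2\le 2k_0(2\kappa\Delta+\Delta^2).
\]
\end{proposition}

\begin{remark}
The proof is that of Theorem 2 of Yu, Wang and Samworth (2015). Their statement concerns consecutive eigenvalues, whereas the spectra of the blocks $\bW_{x,j}$ may interlace. Their argument is not affected by this.
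\end{remark}

\subsection{Blocking}

To bound $\Delta$ we need tail bounds for scalar sums. Let $Z_1,\ldots,Z_n$ be real random variables with mean zero, not necessarily stationary, and let $S_n=Z_1+\cdots+Z_n$. For two $\sigma$-fields write
\[
\alpha(\mathcal F,\mathcal G)=\sup_{F\in\mathcal F,\,G\in\mathcal G}|\PP(F\cap G)-\PP(F)\PP(G)| .
\]
For $g\ge1$ let $\alpha(g)$ be any upper bound for $\sup_t\alpha\{\sigma(Z_i:i\le t),\sigma(Z_i:i\ge t+g)\}$, and put $\alpha(0)=1$.

\begin{proposition}\label{pn:block}
Cut $\{1,\ldots,n\}$ into consecutive blocks of length $b$, the last one possibly shorter, and let $Y_1,\ldots,Y_N$ be the sums of the $Z_t$ over these blocks. If $x,\theta,v>0$ satisfy
\begin{equation}\label{eq:weighted}
\sum_{i=1}^N\E\big[Y_i^2\exp\{\theta\min(|Y_i|/x,1)\}\big]\le v,
\end{equation}
then
\[
\PP(|S_n|>4x)\le 96\,n\alpha(b)/b+4e^{-x^2/(2v)}+5e^{-\theta/2}.
\]
\end{proposition}

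We apply this with $v=Cn$ and with $b$ a power of $x$. The parameter $\theta$ is a multiple of $\log x$ for polynomial tails, and a power of $x$ for exponential tails.

\begin{proposition}\label{pn:tail}
Let $K\ge1$, and let the hypotheses below hold for all $t$, all $z>0$ and all $g\ge1$.

{\rm(i)} If $\PP(|Z_t|>z)\le Kz^{-m}$ and $\alpha(g)\le Kg^{-(l-1)m/(m-l)}$ with $m>l>2$, then
\[
\PP(|S_n|>x)\le Ce^{-cx^2/n}+Cnx^{-l}\qquad\text{for all }x>0 .
\]

{\rm(ii)} If $\PP(|Z_t|>z)\le K\exp(-z^\beta/K)$ and $\alpha(g)\le K\exp(-g^r/K)$ with $0<\beta\le1$ and $r>0$, then, with $\varrho=1/(\beta^{-1}+r^{-1})$,
\[
\PP(|S_n|>x)\le Ce^{-cx^2/n}+Ce^{-cx^\varrho}\qquad\text{for all }x>0 .
\]
\end{proposition}

\begin{remark}
(i) The separate ingredients are classical. Blocking goes back to Bernstein (1927), and the approximate factorisation of characteristic functions to Volkonskii and Rozanov (1959). Exponential moments of truncated summands are the device of Fuk and Nagaev (1971). Bakhshizadeh, Maleki and de la Pe\~na (2023) use a quantity like \eqref{eq:weighted} for independent sums. The fourth moment is bounded by the usual largest gap argument; see Doukhan and Louhichi (1999). Our contribution is their combination in Proposition~\ref{pn:block} and the short derivation of Proposition~\ref{pn:tail} from it.

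(ii) Proposition~\ref{pn:tail}(ii) is known: it follows from Theorem 1 of Merlev\`ede, Peligrad and Rio (2011). Bounds like Proposition~\ref{pn:tail}(i) were proved by Liu, Xiao and Wu (2013) under functional dependence, by Dedecker, Gou\"ezel and Merlev\`ede (2016) for bounded functions of Markov chains, and by Dedecker, Merlev\`ede and Rio (2023) for bounded stationary sequences with $l\le4$.

(iii) Under the hypotheses of Proposition~\ref{pn:tail}(i), Theorem 6.2 of Rio (2000) gives the bound $C\{1+cx^2/(Rn)\}^{-R/2}+CR^{l-1}nx^{-l}$ for any $R\ge1$. Making the first term $O(p^{-2})$ at $x\asymp(n\log p)^{1/2}$ requires $R$ of order at least $\log p$, which costs a factor $(\log p)^{l-1}$ in the second. Proposition~\ref{pn:tail}(i) has no such factor, and so gives exactly the rate in Theorem~\ref{tm:poly}.
\end{remark}

\section{Theoretical properties}\label{sec:theory}

We now state the theorems of CGY. Write $\by_t=(y_{1,t},\ldots,y_{p,t})^\T$ and $\bmu=\E\by_t=(\mu_1,\ldots,\mu_p)^\T$, and let
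\[
\alpha_{k,p}=\sup_t\alpha\{\sigma(\by_i:i\le t),\sigma(\by_i:i\ge t+k)\}.
\]
With $\bar\by=n^{-1}\sum_{t=1}^n\by_t$, the sample autocovariances are
\[
\wh\bSigma_y(k)=(\wh\sigma_{i,j}^{(k)})=\frac1n\sum_{t=1}^{n-k}(\by_{t+k}-\bar\by)(\by_t-\bar\by)^\T .
\]

\subsection{Rates when $n\to\infty$ and $p$ is fixed}

Here the process does not change with $n$, and we take $\bT_k=\wh\bSigma_y(k)$ in \eqref{eq:S}.

\begin{condition}\label{c1}
For some $\gamma>2$ and $K_1>0$, $\E|y_{i,t}-\mu_i|^{2\gamma}\le K_1$ for all $i$ and $t$.
\end{condition}

\begin{condition}\label{c2}
With the same $\gamma$, $\sum_{k\ge1}\alpha_{k,p}^{1-2/\gamma}<\infty$.
\end{condition}

\begin{theorem}\label{tm:fixed}
Let Conditions {\rm\ref{c1}} and {\rm\ref{c2}} hold, with $p$ fixed and $\min_j\rho_j>0$. Then the columns of $\wh\bGamma_y$ can be permuted so that $\max_{1\le j\le q}D_j=O_p(n^{-1/2})$.
\end{theorem}

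\subsection{Rates when $n\to\infty$ and $p=o(n^c)$}

When $p$ grows, the sample autocovariances are thresholded at a level $u>0$:
\begin{equation}\label{eq:thr}
\bT_k=\big(\wh\sigma_{i,j}^{(k)}\,\II\{|\wh\sigma_{i,j}^{(k)}|\ge u\}\big).
\end{equation}

\begin{condition}\label{c3}
For some constant $\iota\in[0,1)$, the entries of $\bA$ satisfy $\max_j\sum_i|a_{i,j}|^\iota\le s_1$ and $\max_i\sum_j|a_{i,j}|^\iota\le s_2$. The numbers $s_1$ and $s_2$ may depend on $p$.
\end{condition}

\begin{condition}\label{c4}
For some $l>2$ and $\tau>0$, $\PP(|y_{i,t}-\mu_i|>x)=O\{x^{-2(l+\tau)}\}$ as $x\to\infty$, uniformly in $i$, $t$ and $p$.
\end{condition}

\begin{condition}\label{c5}
With the same $l$ and $\tau$, $\sup_p\alpha_{k,p}=O\{k^{-(l-1)(l+\tau)/\tau}\}$ as $k\to\infty$.
\end{condition}

Put $\delta=s_1s_2\max_jp_j$ and $\vartheta_n=\max\{p^{2/l}n^{-(l-1)/l},(n^{-1}\log p)^{1/2}\}$. In the next two theorems the threshold level is required to satisfy
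\begin{equation}\label{eq:M0}
u\ge M_0(n^{-1}\log p)^{1/2},
\end{equation}
where $M_0$ is a constant determined by $k_0$ and the constants in the tail and mixing conditions.

\begin{theorem}\label{tm:poly}
Let Conditions {\rm\ref{c3}}, {\rm\ref{c4}} and {\rm\ref{c5}} hold, with $\min_j\rho_j>0$ and $p=o\{n^{(l-1)/2}\}$. Let $u\asymp\vartheta_n$ satisfy \eqref{eq:M0}. Then the columns of $\wh\bGamma_y$ can be permuted so that
\[
\max_{1\le j\le q}\rho_jD_j=O_p\{\kappa\vartheta_n^{1-\iota}\delta+\vartheta_n^{2(1-\iota)}\delta^2\}.
\]
\end{theorem}

\begin{remark}
(i) CGY write $u=M\vartheta_n$ and leave the constant $M$ unspecified. Requirement \eqref{eq:M0} holds whenever $M$ is large enough, which is the convention of Bickel and Levina (2008). It cannot be dropped; see Example~\ref{ex}.

(ii) For a fixed $M$, the polynomial tail bound does not show that all entries of $\wh\bSigma_y(k)$ are within $u/2$ of their targets with probability tending to one. It shows that the number of exceptions is $O_p(1)$, and this is enough. Exceptional entries are also treated separately by Cai and Zhou (2012).
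\end{remark}

\subsection{Rates when $n\to\infty$ and $\log p=o(n^c)$}

The estimator is again \eqref{eq:thr}, but the tails and the mixing coefficients now decay exponentially.

\begin{condition}\label{c6}
For some $K_2,K_3>0$ and $r_1\in(0,2]$, $\PP\{|\bv^\T(\by_t-\bmu)|>x\}\le K_2\exp(-K_3x^{r_1})$ for all $t$, all $x>0$ and all unit vectors $\bv$.
\end{condition}

\begin{condition}\label{c7}
For some $K_4>0$ and $r_2\in(0,1]$, $\sup_p\alpha_{k,p}\le\exp(-K_4k^{r_2})$ for all $k\ge1$.
\end{condition}

\begin{theorem}\label{tm:exp}
Let Conditions {\rm\ref{c3}}, {\rm\ref{c6}} and {\rm\ref{c7}} hold, with $\min_j\rho_j>0$ and $\log p=o\{n^{\varrho/(2-\varrho)}\}$, where $\varrho=1/(2r_1^{-1}+r_2^{-1})$. Let $u\asymp(n^{-1}\log p)^{1/2}$ satisfy \eqref{eq:M0}. Then the columns of $\wh\bGamma_y$ can be permuted so that
\[
\max_{1\le j\le q}\rho_jD_j=O_p\{\kappa(n^{-1}\log p)^{(1-\iota)/2}\delta+(n^{-1}\log p)^{1-\iota}\delta^2\}.
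\]
\end{theorem}

\begin{remark}
The proof uses Condition~\ref{c6} only for the $p$ coordinate vectors.
\end{remark}

\section{The threshold level}\label{sec:example}

Do Theorems~\ref{tm:poly} and~\ref{tm:exp} hold for every positive threshold constant? The following example shows that they do not. It plays no part in the proofs.

\begin{example}\label{ex}
Let $k_0=1$, $\bA=\bI_p$, $q=p$ and
\[
y_{j,t}=(1+\phi_j^2)^{-1/2}(\varepsilon_{j,t}+\phi_j\varepsilon_{j,t-1}),
\qquad \phi_1=1,\qquad \phi_j=1/(jn)\quad(j\ge2),
\]
where the $\varepsilon_{j,t}$ are independent $N(0,1)$. The process is Gaussian and $1$-dependent, so Conditions \ref{c3}--\ref{c7} hold with $\iota=0$ and $\delta=1$. Also $\kappa=1/2$, every $\rho_j$ is positive, and $\rho_1\to1/4$. Take $u=M(n^{-1}\log p)^{1/2}$ with $0<M<\sqrt2$.

First fix $p$ and let $n\to\infty$. Then $\bT_1=\be_1\be_1^\T/2+O_p(n^{-1/2})$, where $\be_1$ is the first coordinate vector. So $\bT_1\bT_1^\T$ has leading eigenvalue $1/4+O_p(n^{-1/2})$, with a unit eigenvector $\bv=\be_1+O_p(n^{-1/2})$. Row $j\ge2$ of the eigenvector equation gives $v_j=2(\bT_1)_{j,1}+O_p(n^{-1})$. Moreover
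\[
n^{1/2}\wh\sigma_{j,1}^{(1)}=n^{-1/2}\sum_{t=1}^{n-1}\varepsilon_{j,t+1}y_{1,t}+o_p(1),\qquad j=2,\ldots,p .
\]
Conditioning on $\{y_{1,t}\}$ shows that these variables converge jointly to independent $N(0,1)$ variables $\xi_j$. The other eigenvectors are orthogonal to $\bv$, so $\wh\bA_1=\bv$ is the best choice with probability tending to one. Hence, for the permutation minimising $D_1$,
\[
\frac{nD_1^2}{\log p}\ \xrightarrow{\,d\,}\ \frac4{\log p}\sum_{j=2}^p\xi_j^2\,\II(\xi_j^2\ge M^2\log p)
\ \ge\ 4M^2\sum_{j=2}^p\II(\xi_j^2\ge M^2\log p).
\]
The last sum is binomial with mean $p^{1-M^2/2+o(1)}$, so it tends to infinity in probability as $p\to\infty$. By a diagonal argument, $nD_1^2/\log p\to\infty$ in probability along some sequence $p=p(n)\to\infty$ with $p\le\log n$. Along this sequence $\vartheta_n=(n^{-1}\log p)^{1/2}$ for large $n$. Without \eqref{eq:M0}, either theorem would give $nD_1^2/\log p=O_p(1)$, a contradiction.
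\end{example}

\section{Final remarks}\label{sec:final}

The rates of TS-PCA follow from a residual bound for eigenvectors, an entrywise bound for thresholding, and one blocking inequality. The general inequalities which Proposition~\ref{pn:block} replaces do more than it does. They control the maximum of the partial sums, and that of Merlev\`ede, Peligrad and Rio (2011) also covers $\tau$-mixing sequences and tail exponents $\beta>1$. None of this is needed here. In particular, products of two coordinates have tail exponent $\beta=r_1/2\le1$.

We have not considered how to find the permutation from the data, which CGY treat separately in their Section 2.2.

\appendix
\section{Appendix: Proofs}

We use two textbook facts. Weyl's inequality states that the $i$-th largest eigenvalues of two symmetric matrices $\bH_1$ and $\bH_2$ differ by at most $\|\bH_1-\bH_2\|_2$. The covariance inequality [Theorem A.5 and Corollary A.2 of Hall and Heyde (1980)] states that, for real random variables $X$ and $X'$ and $2<s\le\infty$,
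\begin{equation}\label{eq:cov}
|\mathrm{Cov}(X,X')|\le8\,\alpha\{\sigma(X),\sigma(X')\}^{1-2/s}\,\|X\|_{L^s}\|X'\|_{L^s}.
\end{equation}

\subsection{Proof of Proposition~\ref{pn:eigen}}

Diagonalising each $\bW_{x,j}$ gives orthonormal eigenvectors $\bgamma_1,\ldots,\bgamma_p$ of $\bW_y$, each lying in one of the spaces $\calM(\bA_j)$. Label them so that their eigenvalues satisfy $\lambda_1\ge\cdots\ge\lambda_p$, and let $G_j=\{i:\bgamma_i\in\calM(\bA_j)\}$. Label the columns $\wh\bgamma_i$ of $\wh\bGamma_y$ so that $\wh\lambda_1\ge\cdots\ge\wh\lambda_p$, and let $\wh\bA_j$ consist of the $\wh\bgamma_i$ with $i\in G_j$.

With $\bR=\wh\bS-\bW_y$ we have $(\bW_y-\lambda_i\bI_p)\wh\bgamma_i=(\wh\lambda_i-\lambda_i)\wh\bgamma_i-\bR\wh\bgamma_i$. By Weyl's inequality, for $i\in G_j$,
\[
\rho_j^2\sum_{\nu\notin G_j}(\bgamma_\nu^\T\wh\bgamma_i)^2
\le\sum_{\nu=1}^p(\lambda_\nu-\lambda_i)^2(\bgamma_\nu^\T\wh\bgamma_i)^2
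=\|(\bW_y-\lambda_i\bI_p)\wh\bgamma_i\|_2^2\le4\|\bR\|_2^2 .
\]
The average of the left side over $i\in G_j$ is $\rho_j^2D_j^2$. Finally $\|\bSigma_y(k)\|_2\le\kappa$, so expanding each product in \eqref{eq:S} gives $\|\bR\|_2\le k_0(2\kappa\Delta+\Delta^2)$. \qed

\subsection{Proof of Proposition~\ref{pn:block}}

We may assume $v\le x^2$, since otherwise the bound exceeds one.

\emph{Decoupling.} Let $U$ be the sum of the $Y_i$ over the indices $i$ of one parity, and suppose there are $N'\ge1$ of them. Let $U^*$ be the corresponding sum of independent variables $Y_i^*$, with $Y_i^*$ distributed as $Y_i$. The blocks in $U$ are at distance at least $b$ from each other. Removing one block at a time, and applying \eqref{eq:cov} with $s=\infty$ to real and imaginary parts, we get
\[
|\E e^{\mathrm i\xi U}-\E e^{\mathrm i\xi U^*}|\le32(N'-1)\alpha(b)\qquad\text{for all real }\xi .
\]
The function $\Lambda(z)=\max(1-|z|,0)$ is the characteristic function of the probability density $(1-\cos\xi)/(\pi\xi^2)$. Averaging over $\xi$, the same bound holds for $|\E\Lambda(U/a)-\E\Lambda(U^*/a)|$ for every $a>0$. The trapezoid $f(z)=2\Lambda(z/2)-\Lambda(z)$ satisfies $\II(|z|\le1)\le f(z)\le\II(|z|\le2)$. Therefore
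\begin{equation}\label{eq:decouple}
\PP(|U|>2x)\le1-\E f(U/x)\le\PP(|U^*|>x)+96(N'-1)\alpha(b).
\end{equation}

\emph{The independent sum.} Let $\lambda=\min(x/v,\theta/x)$ and $X_i=\lambda\min(Y_i^*,x)$. Then
\[
\E X_i\le0,\qquad |X_i|\le\lambda|Y_i^*|,\qquad \max(X_i,0)\le\theta\min(|Y_i^*|/x,1).
\]
Since $e^z\le1+z+z^2e^{\max(z,0)}/2$, condition \eqref{eq:weighted} gives $\prod_i\E e^{X_i}\le e^{\lambda^2v/2}\le e^{\lambda x/2}$. If $U^*>x$, then either some $Y_i^*>x$ or $\sum_iX_i>\lambda x$. By Markov's inequality the latter event has probability at most $e^{-\lambda x/2}$. The same argument applies to $-U^*$, so
\begin{equation}\label{eq:indep}
\PP(|U^*|>x)\le2e^{-\lambda x/2}+\sum_i\PP(|Y_i|>x),
\end{equation}
where $i$ runs over the chosen parity.

Now add the bounds from \eqref{eq:decouple} and \eqref{eq:indep} over the two parities, ignoring an empty one. The numbers $N'-1$ add up to at most $N-1\le n/b$. By \eqref{eq:weighted}, $\sum_{i=1}^N\PP(|Y_i|>x)\le vx^{-2}e^{-\theta}\le e^{-\theta/2}$. Finally $e^{-\lambda x/2}\le e^{-x^2/(2v)}+e^{-\theta/2}$. \qed

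\subsection{Proof of Proposition~\ref{pn:tail}}

\begin{lemma}\label{lm:mom}
Let $s>2$ and $w(g)=\alpha(g)^{1-2/s}$. Suppose that $\sum_{g\ge0}w(g)\le K$ and $\max_t\|Z_t\|_{L^s}\le K$. Then a sum $Y$ of $h$ consecutive $Z_t$ satisfies $\E Y^2\le Ch$. If also $\max_t\|Z_t^k\|_{L^s}\le KB^{k-1}$ for $k=2,3$ and some $B>0$, then
\[
\E Y^4\le Ch^2+CB^2h\sum_{g=0}^{h-1}(g+1)^2w(g).
\]
Here $C$ depends only on $K$.
\end{lemma}

\begin{proof}
By \eqref{eq:cov}, $|\E Z_tZ_{t'}|\le Cw(|t-t'|)$, which gives the first bound. For $t_1\le t_2\le t_3\le t_4$, cut the product $Z_{t_1}Z_{t_2}Z_{t_3}Z_{t_4}$ at the largest gap $g=\max_i(t_{i+1}-t_i)$. By H\"older's inequality a part with $k$ factors has $L^s$ norm at most $KB^{k-1}$. So the covariance of the two parts is at most $CB^2w(g)$ in absolute value. The product of their means vanishes unless the cut is in the middle. Hence
\[
|\E Z_{t_1}Z_{t_2}Z_{t_3}Z_{t_4}|\le Cw(t_2-t_1)w(t_4-t_3)+CB^2w(g).
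\]
Sum over the ordered quadruples, of which at most $3h(g+1)^2$ have largest gap $g$.
\end{proof}

After adjusting $C$ and $c$, it suffices in both parts of the proposition to bound $\PP(|S_n|>5x)$ for $x^2\ge4n$. In particular $x\ge2$. Below, $Y$ denotes the sum over a block of length $h\le b$. We show that its contribution to \eqref{eq:weighted} is at most $Ch$, so that Proposition~\ref{pn:block} applies with $v=Cn$.

\medskip
\emph{Part} (i). Put $a=(l-1)m/(m-l)$ and $\omega=(m-l)/(m-1)\in(0,1)$. Then
\[
\omega(a+1)=l,\qquad(1-\omega)(m-1)=l-1,\qquad a(1-2/m)=\frac{(l-1)(m-2)}{m-l}>1 .
\]
Fix $s\in(2,m)$ and $\eta\in(0,1)$ with $a(1-2/s)\ge1+\eta$, so that $w(g)\le C(g+1)^{-1-\eta}$. With $\epsilon=\omega\eta/(16l)$, choose
\[
b=\lceil x^\omega\rceil,\qquad B=\epsilon x^{1-\omega},\qquad\theta=2l\log x .
\]
Let $Z_t'$ be $Z_t\II(|Z_t|\le B)$ minus its mean, and let $S_n'=\sum_tZ_t'$. Integrating the tail bound gives $\E|Z_t-Z_t'|\le CB^{1-m}\le Cx^{1-l}$, so
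\begin{equation}\label{eq:trunc}
\PP(|S_n-S_n'|>x)\le Cnx^{-l}.
\end{equation}

Form the blocks from the $Z_t'$. Since $|Z_t'|\le2B$, $\|Z_t'\|_{L^s}\le C$ and $B\ge\epsilon$, Lemma~\ref{lm:mom} gives
\[
\E Y^2\le Ch,\qquad \E Y^4\le ChB^2b^{2-\eta}\le Chx^{2-\omega\eta}.
\]
Also $|Y|\le2bB\le4\epsilon x$, so $e^{\theta|Y|/x}\le x^{\omega\eta/2}$. Splitting according to whether $\theta|Y|/x\le1$,
\[
\E(Y^2e^{\theta|Y|/x})\le e\,\E Y^2+x^{\omega\eta/2}(\theta/x)^2\,\E Y^4
\le Ch(1+\theta^2x^{-\omega\eta/2})\le Ch .
\]
As $\alpha(b)/b\le Kb^{-a-1}\le Kx^{-l}$ and $e^{-\theta/2}=x^{-l}$, Proposition~\ref{pn:block} gives $\PP(|S_n'|>4x)\le4e^{-cx^2/n}+Cnx^{-l}$. Together with \eqref{eq:trunc}, this proves (i).

\medskip
\emph{Part} (ii). Choose $b=\lceil x^{\varrho/r}\rceil$. Integrating the tail bound gives $\|Z_t\|_{L^k}\le Ck^{1/\beta}$ for $k\ge1$. So Lemma~\ref{lm:mom}, with $s=4$ and $B=1$, gives $\E Y^4\le Ch^2$. By Minkowski's inequality $\|Y/b\|_{L^k}\le Ck^{1/\beta}$, and hence $\E|Y/b|^{\beta k}\le(Ck)^k$ because $\beta\le1$. Summing the exponential series with $k!\ge(k/e)^k$, we find a constant $c_0>0$ such that $\E\exp(2c_0|Y/b|^\beta)\le2$.

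Choose $\theta=c_0(x/b)^\beta$. Since $\min(z,1)\le z^\beta$ for $z\ge0$, the Cauchy--Schwarz inequality gives
\[
\E\big[Y^2\exp\{\theta\min(|Y|/x,1)\}\big]\le\E\{Y^2\exp(c_0|Y/b|^\beta)\}\le(2\,\E Y^4)^{1/2}\le Ch .
\]
Here $\theta\ge c_0x^\varrho/2$, because $1-\varrho/r=\varrho/\beta$. Also $n\alpha(b)\le Kx^2\exp(-x^\varrho/K)\le Ce^{-cx^\varrho}$. Proposition~\ref{pn:block} now proves (ii). \qed

\subsection{Proof of Theorem~\ref{tm:fixed}}

We start with a reduction that serves all three theorems. The sample autocovariances do not depend on $\bmu$, so take $\bmu=\mathbf 0$. For a triple $(i,j,k)$ with $1\le k\le k_0$, write $\sigma=\sigma_{i,j}^{(k)}$ and $\wh\sigma=\wh\sigma_{i,j}^{(k)}$. Let $V$ be the largest absolute value among the five averages
\[
\frac1n\sum_{t=1}^{n-k}(y_{i,t+k}y_{j,t}-\sigma),\quad
\frac1n\sum_{t=1}^{n-k}y_{i,t+k},\quad
\frac1n\sum_{t=1}^{n-k}y_{j,t},\quad
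\frac1n\sum_{t=1}^{n}y_{i,t},\quad
\frac1n\sum_{t=1}^{n}y_{j,t}.
\]
Expanding $\wh\sigma$ and using $|\sigma|\le1$ gives
\begin{equation}\label{eq:V}
|\wh\sigma-\sigma|\le V+3V^2+k_0/n .
\end{equation}
After padding with zeros, each average has the form $S_n/n$ for a centred sequence $Z_t$, and we may take $\alpha(g)=\alpha_{g-k_0,p}$ for $g>k_0$ and $\alpha(g)=1$ otherwise.

Under Conditions \ref{c1} and \ref{c2}, the first part of Lemma~\ref{lm:mom} applies with $s=\gamma$ and gives $\E V^2\le C/n$. As $p$ is fixed, \eqref{eq:V} yields $\Delta=O_p(n^{-1/2})$. Proposition~\ref{pn:eigen} completes the proof. \qed

\subsection{Proof of Theorems~\ref{tm:poly} and~\ref{tm:exp}}

Let $\vartheta=\vartheta_n$ for Theorem~\ref{tm:poly}, and $\vartheta=(n^{-1}\log p)^{1/2}$ for Theorem~\ref{tm:exp}. In both cases $u\asymp\vartheta\to0$, and $n\vartheta\to\infty$ because $p\ge2$. By Proposition~\ref{pn:eigen} it suffices to show that $\Delta=O_p(\vartheta^{1-\iota}\delta)$.

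\medskip
\emph{Step 1: entrywise errors.} We have $\PP(|XX'|>z)\le\PP(|X|>z^{1/2})+\PP(|X'|>z^{1/2})$. So under Conditions \ref{c4} and \ref{c5} the five sequences above satisfy the hypotheses of Proposition~\ref{pn:tail}(i) with $m=l+\tau$. Under Conditions \ref{c6} and \ref{c7} they satisfy those of Proposition~\ref{pn:tail}(ii) with $\beta=r_1/2$ and $r=r_2$. In the first case $n^{1-l}\vartheta^{-l}\le p^{-2}$. In the second, $(n\vartheta)^\varrho=(n\log p)^{\varrho/2}\ge\log p$ for large $n$. Hence, for large $n$, every triple and every $z>0$,
\begin{equation}\label{eq:Vtail}
\PP(V>z)\le Ce^{-cnz^2}+
\begin{cases}
C(\vartheta/z)^lp^{-2}&\text{for Theorem~\ref{tm:poly}},\\
Cp^{-c(z/\vartheta)^\varrho}&\text{for Theorem~\ref{tm:exp}}.
\end{cases}
\end{equation}

First take $z=R\vartheta$. Since $n\vartheta^2\ge\log p$ and $p\ge2$, the right side multiplied by $p^2$ tends to zero as $R\to\infty$, uniformly in $n$. A union bound over the $k_0p^2$ triples and \eqref{eq:V} give
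\[
\max_{i,j,k}|\wh\sigma-\sigma|=O_p(\vartheta).
\]
Next take $z=u/10$. If $M_0$ in \eqref{eq:M0} is large enough, the right side of \eqref{eq:Vtail} is $O(p^{-2})$. Call a triple \emph{exceptional} if $|\wh\sigma-\sigma|>u/2$. By \eqref{eq:V} this forces $V>u/10$ for large $n$. So the number $J$ of exceptional triples has bounded mean, and $J=O_p(1)$.

\medskip
\emph{Step 2: sparsity.} The entries of $\bSigma_x(k)$ are at most one in absolute value and vanish outside the diagonal blocks. Write $\nu\sim\nu'$ when $\nu$ and $\nu'$ belong to the same block. Subadditivity of $z\mapsto z^\iota$ and Condition~\ref{c3} give
\[
\sum_j|\sigma_{i,j}^{(k)}|^\iota\le\sum_\nu|a_{i,\nu}|^\iota\sum_{\nu'\sim\nu}\sum_j|a_{j,\nu'}|^\iota\le\delta ,
\]
and the same bound holds for the sum over $i$. Also $\delta\ge1$, since the rows and columns of $\bA$ are unit vectors.

\medskip
\emph{Step 3: thresholding.} Let $d=\wh\sigma\,\II(|\wh\sigma|\ge u)-\sigma$ be an entry of $\bT_k-\bSigma_y(k)$. Suppose the triple is not exceptional. If $|\wh\sigma|\ge u$ then $|d|\le u/2\le|\sigma|$, and if $|\wh\sigma|<u$ then $|d|=|\sigma|\le2u$. In both cases
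\[
|d|\le\min(|\sigma|,2u)\le(2u)^{1-\iota}|\sigma|^\iota .
\]
By Step 2, the matrix formed by these entries has absolute row and column sums at most $(2u)^{1-\iota}\delta$, so its spectral norm obeys the same bound. For an exceptional triple, $|d|\le|\wh\sigma-\sigma|+u\le3|\wh\sigma-\sigma|$. Adding the two contributions and using Step 1,
\[
\Delta\le(2u)^{1-\iota}\delta+3J\max_{i,j,k}|\wh\sigma-\sigma|
=O(\vartheta^{1-\iota}\delta)+O_p(\vartheta)=O_p(\vartheta^{1-\iota}\delta).
\]
This proves both theorems. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bakhshizadeh, M., Maleki, A. and de la Pe\~na, V. H. (2023). Sharp concentration results for heavy-tailed distributions. \textsl{Inf. Inference}, \textbf{12}, 1655--1685.

Bernstein, S. (1927). Sur l'extension du th\'eor\`eme limite du calcul des probabilit\'es aux sommes de quantit\'es d\'ependantes. \textsl{Math. Ann.}, \textbf{97}, 1--59.

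Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \textsl{Ann. Stat.}, \textbf{36}, 2577--2604.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. \textsl{Ann. Stat.}, \textbf{40}, 2389--2420.

Chang, J., Fang, Q., Qiao, X. and Yao, Q. (2024). On the modelling and prediction of high-dimensional functional time series. \textsl{arXiv:2406.00700}.

Chang, J., Guo, B. and Yao, Q. (2018). Principal component analysis for second-order stationary vector time series. \textsl{Ann. Stat.}, \textbf{46}, 2094--2124. Preprint \textsl{arXiv:1410.2323}.

Dedecker, J., Gou\"ezel, S. and Merlev\`ede, F. (2016). Large and moderate deviations for bounded functions of slowly mixing Markov chains. \textsl{arXiv:1607.06224}.

Dedecker, J., Merlev\`ede, F. and Rio, E. (2023). Deviation inequalities for dependent sequences with applications to strong approximations. \textsl{arXiv:2307.02255}.

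Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. \textsl{Stoch. Proc. Appl.}, \textbf{84}, 313--342.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. \textsl{Theory Probab. Appl.}, \textbf{16}, 643--660.

Hall, P. and Heyde, C. C. (1980). \textsl{Martingale Limit Theory and Its Application}. Academic Press, New York.

Liu, W., Xiao, H. and Wu, W. B. (2013). Probability and moment inequalities under dependence. \textsl{Statist. Sinica}, \textbf{23}, 1257--1272.

Merlev\`ede, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. \textsl{Probab. Theory Related Fields}, \textbf{151}, 435--474.

Rio, E. (2000). \textsl{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}. Springer, Berlin.

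Volkonskii, V. A. and Rozanov, Yu. A. (1959). Some limit theorems for random functions. I. \textsl{Theory Probab. Appl.}, \textbf{4}, 178--197.

Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis--Kahan theorem for statisticians. \textsl{Biometrika}, \textbf{102}, 315--323.

\endgroup
\end{document}
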